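\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gen}{gen}

\title{A Short Proof of the Stability Bound\\ for Exponential Family Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability arguments give $O(1/n)$ generalization bounds for noisy mini-batch gradient methods on non-convex losses. \citet{bclz} proved such a bound, in terms of gradient discrepancy, for all of Exponential Family Langevin Dynamics (EFLD). We give a short proof of their theorem with two ingredients. First, the Le Cam style divergence in their analysis is a mixed second difference of an explicit function, so one derivative bounds it. Second, the square root of the $\chi^2$-divergence is a norm, so the triangle inequality takes care of mini-batching. The proof needs no additional assumption, lowers the leading constant from $\sqrt5$ to $1.13$, and holds for every batch size, with or without replacement.
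\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning algorithm generalizes when its output reacts little to the replacement of one training point \citep{be,hrs}. For stochastic gradient Langevin dynamics (SGLD), \citet{mou} and \citet{llq} turned this principle into bounds of order $1/n$ in the sample size, without convexity. \citet{bclz} extended these bounds to Exponential Family Langevin Dynamics (EFLD), in which the scaled mini-batch gradient serves as the natural parameter of the noise. Their main theorem controls the generalization error by the discrepancy between the gradients at two sample points, accumulated along the trajectory. Further related work is reviewed in Appendix~\ref{app:related}.

The difficulty lies in a single step of the algorithm. The law of that step is a mixture over mini-batches, and one must show that replacing a training point moves the mixture by $O(1/n^2)$ in KL-divergence. With batch size $b$, convexity of the divergence gives only $O(1/(nb))$. The original proof, which is the only one we know of, closes this gap in two stages that use six lemmas. It first separates the batches containing the replaced point from the others and expands the divergence in a series, which leads to the Le Cam style divergence (LSD) $\int (p_u-p_v)^2/p_a$ of three members of the family. It then applies the mean value theorem under this integral. The intermediate parameter depends on the integration variable, and several further estimates are needed to control it.

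In this paper, we replace each stage by a few lines. For the LSD, we integrate before we differentiate: the integral has a closed form, and what remains is calculus in two real variables. For the mixture, we average distances over the mini-batches instead of squared distances. The two natural parameters differ by $1/b$ times the scaled gradient discrepancy with probability $b/n$, so the factor $1/n$ appears at once.

Section~\ref{sec:stab} recalls the standard reduction to a single step. Section~\ref{sec:efld} states the two main results of \citet{bclz} with smaller constants and proves them in full. Apart from elementary analysis, the proofs use only the chain rule and the data processing inequality for the KL-divergence. References to numbered results of \citet{bclz} are to the arXiv version.

\section{Generalization from Expected Stability}
\label{sec:stab}

Let $D$ be a distribution on an instance space $\mathcal Z$, let $\ell:\R^d\times\mathcal Z\to\R_+$ be a loss, and let $\bar S_{n+1}=(z_1,\dots,z_{n+1})\sim D^{n+1}$. Write $z'_n=z_{n+1}$ and
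\[
S_n=(z_1,\dots,z_{n-1},z_n),\qquad S'_n=(z_1,\dots,z_{n-1},z'_n).
\]
A randomized algorithm $A$ maps a sample to a distribution on $\R^d$, and we assume that this distribution does not depend on the order of the sample. The generalization error is
\[
\gen(A(S_n))=\E_{W\sim A(S_n)}\big[L_D(W)-L_S(W)\big],
\]
where $L_D(w)=\E_{z\sim D}\,\ell(w,z)$ and $L_S(w)=\frac1n\sum_{i=1}^n\ell(w,z_i)$. All functions are assumed measurable.

\subsection{From Generalization to Divergence}

The first step is the Hellinger argument of \citet{mou}, in the averaged form of \citet[Proposition~1]{bclz}. Its short proof is included in Appendix~\ref{app:stab}.

\begin{prop}
\label{prop:gen}
Suppose that $\E_{W\sim A(S_n)}[\ell^2(W,z)]\le c_0^2/4$ for all $S_n\in\mathcal Z^n$ and $z\in\mathcal Z$, where $c_0>0$. Then
\[
\big|\E_{S_n}\gen(A(S_n))\big|\le c_0\,\E_{\bar S_{n+1}}\sqrt{\KL\big(A(S_n)\,\|\,A(S'_n)\big)}.
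\]
\end{prop}

\subsection{From Trajectories to Single Steps}

Suppose that $A$ generates iterates $W_0,\dots,W_T$ and outputs $W_T$, with $W_0$ independent of the data. Fix $\bar S_{n+1}$. Let $P_{t|}$ and $P'_{t|}$ be the laws of $W_t$ given the past $W_{0:(t-1)}$ in the runs on $S_n$ and on $S'_n$. The divergence between the outputs is at most the divergence between the trajectories, and the latter is the sum of the conditional divergences \citep[Chapter~2]{pw}. Hence
\begin{equation}
\label{eq:chain}
\KL\big(A(S_n)\,\|\,A(S'_n)\big)\le\sum_{t=1}^T\E_{W_{0:(t-1)}}\KL\big(P_{t|}\,\|\,P'_{t|}\big).
\end{equation}
Here and below, expectations over trajectories refer to the run on $S_n$.

\section{Exponential Family Langevin Dynamics}
\label{sec:efld}

\subsection{The Algorithm}
\label{ssec:alg}

Consider an exponential family with densities
\[
p_\theta(\xi)=\exp\big(\langle\xi,\theta\rangle-\psi(\theta)\big),\qquad\theta\in\R^d,
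\]
with respect to a $\sigma$-finite base measure $\pi$ on $\R^d$. The log-partition function $\psi$ is convex and infinitely differentiable. It is called \emph{$c_2$-smooth} if $\nabla^2\psi\preceq c_2I$ everywhere, and then $\nabla\psi$ is $c_2$-Lipschitz.

At step $t$, EFLD draws a fresh mini-batch $B_t$ of $b$ indices uniformly from $\{1,\dots,n\}$, either with or without replacement. With step size $\rho_t>0$ and scaling $\alpha_t>0$, it sets
\begin{equation}
\label{eq:efld}
W_t=W_{t-1}-\rho_t\xi_t,\qquad \xi_t\sim p_{\theta_{B_t}},\qquad
\theta_{B}=\frac1{b\,\alpha_t}\sum_{i\in B}\nabla\ell(W_{t-1},z_i).
\end{equation}
As in \citet{bclz}, the scaling $\alpha_t$ may depend on the past iterates and on $\bar S_{n+1}$, and the runs on $S_n$ and $S'_n$ use the same scaling when they have the same past. The base measure may vary with $\alpha_t$, provided that $\psi$ stays $c_2$-smooth.

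\begin{exam}[Gaussian and skewed Rademacher]
\label{exam:basic}
For $\pi=\mathcal N(0,I)$ we have $\psi(\theta)=\|\theta\|_2^2/2$. The choice $\rho_t=\sigma_t$, $\alpha_t=\sigma_t/\eta_t$ gives SGLD with step size $\eta_t$ and noise variance $\sigma_t^2$. For the counting measure on $\{-1,1\}^d$ we have $\psi(\theta)=\sum_j\log(2\cosh\theta_j)$, which gives noisy Sign-SGD. In both cases $c_2=1$. \qed
\end{exam}

\subsection{Stability of EFLD}

Throughout, $\gamma=\frac98e^{1/8}<1.275$. The first result bounds the LSD.

\begin{theo}
\label{theo:lsd}
Let $\psi$ be $c_2$-smooth, and let $K\subset\R^d$ be a convex set whose diameter $r$ satisfies $c_2r^2\le1/8$. Then, for all $u,v,a\in K$,
\[
\int\frac{(p_u-p_v)^2}{p_a}\,d\pi\le\gamma c_2\|u-v\|_2^2.
\]
\end{theo}

\begin{remark}
Taking $K$ to be the convex hull of the scaled gradients gives Theorem~1 of \citet{bclz}, with $\gamma$ in place of the constants $5$ and $5/2$ displayed there. \qed
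\end{remark}

The second result is the generalization bound. Let
\[
\Delta_t=\max_{z,z'\in\bar S_{n+1}}\|\nabla\ell(W_{t-1},z)-\nabla\ell(W_{t-1},z')\|_2.
\]

\begin{theo}
\label{theo:main}
In the setting of Proposition~\ref{prop:gen}, let $A$ run $T$ steps of EFLD~\eqref{eq:efld} with a $c_2$-smooth $\psi$ and any batch size. If $\alpha_t^2\ge8c_2\Delta_t^2$ almost surely for every $t$, then
\[
\big|\E_{S_n}\gen(A(S_n))\big|\le\frac{c_0\sqrt{\gamma c_2}}{n}\;
\E_{\bar S_{n+1}}\sqrt{\sum_{t=1}^T\E_{W_{0:(t-1)}}
\frac{\|\nabla\ell(W_{t-1},z_n)-\nabla\ell(W_{t-1},z'_n)\|_2^2}{\alpha_t^2}}.
\]
\end{theo}

\begin{remark}
Theorem~2 of \citet{bclz} is this statement with $5$ in place of $\gamma$ and with the extra hypothesis $b\le n/2$. They also take the coordinates of the noise to be independent, which we do not need. \qed
\end{remark}

\begin{remark}
Appendix~\ref{app:efld} contains two supplements that play no role in the proofs below. For sampling without replacement, the weaker condition $\alpha_t^2\ge8c_2\Delta_t^2/b^2$ is enough. We also spell out what the theorem says when the scaling depends on the data. \qed
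\end{remark}

\subsection{Proofs of the Main Results: Theorems~\ref{theo:lsd} and~\ref{theo:main}}
\label{ssec:proofs}

\noindent\textbf{Computing the LSD (Theorem~\ref{theo:lsd}).}
Adding exponents gives
\begin{equation}
\label{eq:product}
\frac{p_x\,p_y}{p_a}=e^{G(x,y)}\,p_{x+y-a},\qquad
G(x,y)=\psi(x+y-a)-\psi(x)-\psi(y)+\psi(a),
\end{equation}
so $\int p_xp_y/p_a\,d\pi=e^{G(x,y)}$. Put $h=u-v$. Expanding the square and using the fundamental theorem of calculus,
\[
\int\frac{(p_u-p_v)^2}{p_a}\,d\pi
=e^{G(u,u)}-e^{G(u,v)}-e^{G(v,u)}+e^{G(v,v)}
=\int_0^1\!\!\int_0^1\partial_s\partial_\tau\,e^{G(x,y)}\,ds\,d\tau,
\]
where $x=v+sh$ and $y=v+\tau h$ lie in $K$. On $K\times K$, the gradient $\nabla_xG=\nabla\psi(x+y-a)-\nabla\psi(x)$ has norm at most $c_2r$, and by symmetry so does $\nabla_yG$. Since $G(a,y)=0$, it follows that $G\le c_2r^2$ there. Therefore
\begin{align*}
\partial_s\partial_\tau\,e^{G}
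&=e^{G}\Big(h^\top\nabla^2\psi(x+y-a)\,h+\langle h,\nabla_xG\rangle\langle h,\nabla_yG\rangle\Big)\\
&\le e^{c_2r^2}(1+c_2r^2)\,c_2\|h\|_2^2\le\gamma c_2\|h\|_2^2,
\end{align*}
and the theorem follows. \qed

\medskip
\noindent\textbf{Averaging over Mini-Batches (Theorem~\ref{theo:main}).}
Fix $\bar S_{n+1}$ and a past $w_{0:(t-1)}$. Let $g_i=\nabla\ell(w_{t-1},z_i)/\alpha_t$, and let $K$ be the convex hull of $g_1,\dots,g_{n+1}$. Its diameter is $\Delta_t/\alpha_t$, so Theorem~\ref{theo:lsd} applies. For every batch $B$, the parameters $\theta_B$ and $\theta'_B$ computed from $S_n$ and $S'_n$ lie in $K$. In the two runs, $\xi_t$ has densities $q=\E_B\,p_{\theta_B}$ and $q'=\E_B\,p_{\theta'_B}$.

Consider the norm $\|f\|_*=(\int f^2/q'\,d\pi)^{1/2}$. Jensen's inequality gives $1/q'\le\E_B[1/p_{\theta'_B}]$, so Theorem~\ref{theo:lsd} gives $\|p_u-p_v\|_*\le\sqrt{\gamma c_2}\,\|u-v\|_2$ for all $u,v\in K$. Hence
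\begin{equation}
\label{eq:step}
\begin{split}
\sqrt{\KL(q\,\|\,q')}
&\overset{(a)}{\le}\|q-q'\|_*
\overset{(b)}{\le}\E_B\|p_{\theta_B}-p_{\theta'_B}\|_*\\
&\le\sqrt{\gamma c_2}\;\E_B\|\theta_B-\theta'_B\|_2
\overset{(c)}{=}\frac{\sqrt{\gamma c_2}}{n}\,\|g_n-g_{n+1}\|_2,
\end{split}
\end{equation}
where (a) follows from $\log(q/q')\le q/q'-1$ and (b) is the triangle inequality. For (c), each occurrence of the index $n$ in $B$ contributes $(g_n-g_{n+1})/b$ to $\theta_B-\theta'_B$, and the expected number of occurrences is $b/n$.

In both runs $W_t$ is the same function of $\xi_t$, so $\KL(P_{t|}\|P'_{t|})\le\KL(q\|q')$. Substituting \eqref{eq:step} into \eqref{eq:chain}, and the result into Proposition~\ref{prop:gen}, proves the theorem. \qed

\section{Conclusions}
\label{sec:conc}

The stability of EFLD rests on one property: on a set of small diameter, the density $p_\theta$ is a Lipschitz function of $\theta$ in the $\chi^2$-norm of any mixture over that set. The property follows by differentiating a closed formula. Once it is known, the $1/n$ rate reflects only the fact that a training point has expected weight $1/n$ in the mini-batch gradient. This is why the batch size plays no role in the bound.

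\appendix

\section{Related Work}
\label{app:related}

\noindent\textbf{Stability of noisy gradient methods.}
\citet{mou} bounded the Hellinger distance between two runs of SGLD through Fokker--Planck equations. \citet{llq} used the chain rule \eqref{eq:chain} instead, together with an estimate for Gaussian mixtures. The chain rule also underlies the information-theoretic bounds of \citet{pjl} and \citet{negrea}. We claim no novelty for Section~\ref{sec:stab}.

\medskip
\noindent\textbf{The original proof.}
EFLD, the form of both theorems, and the use of the LSD for this problem are due to \citet{bclz}, who build on \citet{llq}. Two of our steps have counterparts in their proof. The case $x=y$ of \eqref{eq:product} appears in their Lemma~3, and Jensen's inequality is applied to the denominator in their Lemma~5. Our mixed second difference replaces their pointwise mean value theorem, their Lemmas~2, 3 and~6, and the two moment estimates that follow. Our inequality \eqref{eq:step} replaces the splitting of the mixture and the series expansion, that is, their Proposition~3 and Lemmas~1, 4 and~5. That splitting is also the source of the restriction $b\le n/2$.

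\medskip
\noindent\textbf{Divergences in exponential families and mixtures.}
The formula $\int p_xp_y/p_a\,d\pi=e^{G(x,y)}$ is known. \citet{nn} give the diagonal case, and \citet[Proposition~2.7]{dsh} give the general one. \citet{nguyen} bounds divergences between mixtures by transport costs between the mixing measures, using convexity. In that language, \eqref{eq:step} bounds $\sqrt{\chi^2}$ by a transport cost of order one, where convexity leads to a cost of order two. For compactly supported Gaussian mixtures, see \citet{doss} for $\chi^2$ bounds by moments and \citet{lm} for comparisons between divergences.

\medskip
\noindent\textbf{Privacy amplification by subsampling.}
The LSD is the ternary $|\chi|^2$-divergence that \citet{wbk} use to analyze subsampled R\'enyi differential privacy. Pairing batches that differ in one index, as we do in Appendix~\ref{ssec:batch}, is a standard device in that literature \citep{bbg,wbk}.

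\section{Proof for Expected Stability (Section~\ref{sec:stab})}
\label{app:stab}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Given $\bar S_{n+1}$, let $f$ and $f'$ be densities of $A(S_n)$ and $A(S'_n)$ with respect to a common measure $\nu$, and write $\ell_n=\ell(\cdot,z_n)$. Since $A$ ignores the order of the sample, the expected empirical loss is $\E\int\ell_nf\,d\nu$. Since $S'_n\sim D^n$ is independent of $z_n$, the expected population loss is $\E\int\ell_nf'\,d\nu$. With norms in $L^2(\nu)$,
\[
\Big|\int\ell_n(f'-f)\,d\nu\Big|
\overset{(a)}{\le}\big\|\ell_n\sqrt{f}+\ell_n\sqrt{f'}\big\|\;\big\|\sqrt f-\sqrt{f'}\big\|
\overset{(b)}{\le}c_0\sqrt{\KL(f\,\|\,f')},
\]
where (a) is the Cauchy--Schwarz inequality. In (b), the first factor is at most $c_0/2+c_0/2$, and the inequality $-\log x\ge1-x$ at $x=\sqrt{f'/f}$ gives $\KL(f\|f')\ge2-2\int\sqrt{ff'}\,d\nu=\|\sqrt f-\sqrt{f'}\|^2$. Now average over $\bar S_{n+1}$.
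\end{proof}

\section{Further Analysis of EFLD (Section~\ref{sec:efld})}
\label{app:efld}

\subsection{A Weaker Condition on the Scaling}
\label{ssec:batch}

\begin{prop}
If mini-batches are drawn without replacement, Theorem~\ref{theo:main} holds under the condition $\alpha_t^2\ge8c_2\Delta_t^2/b^2$.
\end{prop}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{theo:main}. Obtain $C$ from $B$ by deleting the index $n$ if $n\in B$, and a uniformly random index of $B$ otherwise. In either case, by symmetry, $C$ is a uniform $(b-1)$-subset of $\{1,\dots,n-1\}$. Thus $C$ is independent of the event $\{n\in B\}$, and $\mathbb P(n\in B\mid C)=b/n$.

Given $C$, both $\theta_B$ and $\theta'_B$ lie in the convex set $\frac1b\sum_{i\in C}g_i+\frac1bK$. Its diameter is $\Delta_t/(b\alpha_t)$, so Theorem~\ref{theo:lsd} applies to it. The derivation of \eqref{eq:step} is therefore valid for the conditional mixtures $q_C=\E[p_{\theta_B}\mid C]$ and $q'_C=\E[p_{\theta'_B}\mid C]$. By joint convexity of the KL-divergence,
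\[
\KL(q\,\|\,q')\le\E_C\KL(q_C\,\|\,q'_C)\le\frac{\gamma c_2}{n^2}\,\|g_n-g_{n+1}\|_2^2.
\]
The rest of the proof is unchanged.
\end{proof}

\subsection{Data-Dependent Scaling}
\label{ssec:scaling}

Theorem~\ref{theo:main} inherits two conventions from \citet{bclz}. The two runs share the scaling, as in their Theorem~1. The law of the output is a function of the training set, as in their Proposition~1.

The bound on the KL-divergence uses only the first convention, and allows any dependence of $\alpha_t$ on $\bar S_{n+1}$. Suppose that $\alpha_t$ is a symmetric function of $\bar S_{n+1}$, for instance a function of $\Delta_t$. Then $W_T$ may depend on $z'_n$ as well. Exchanging $z_n$ and $z'_n$ still gives $\E\,\ell(W_T,z'_n)=\E\,\ell(W'_T,z_n)$, where $W'_T$ is the output of the run on $S'_n$. Hence, under the same second moment assumption given $\bar S_{n+1}$, our proof bounds the held-out gap $|\E[\ell(W_T,z'_n)-L_S(W_T)]|$ by the right side of Theorem~\ref{theo:main}. For the gap $L_D-L_S$ itself, neither convention can be dropped.

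\begin{exam}[Leakage through the scaling]
Let $d=T=b=1$, $n=2$ and $W_0=0$. Let $D$ be uniform on $\{0,1\}$, and let $\ell(w,z)=2+\sin w+z\sin^3w$. Use the skewed Rademacher noise of Example~\ref{exam:basic} with $\rho_1=\pi/2$. Every gradient at $W_0$ equals $1$, so $\Delta_1=0$ and the right side of Theorem~\ref{theo:main} vanishes. However, $\ell(W_1,z)=2-(1+z)\xi_1$, so
\[
\E\big[L_D(W_1)-L_S(W_1)\big]=\tfrac12\,\E\big[(z_1+z_2-1)\tanh(1/\alpha_1)\big].
\]
This is strictly negative for $\alpha_1=1+z_1+z_2$, computed by each run from its own sample. It is also strictly negative for the shared scaling $\alpha_1=1+z_1+z_2+z'_2$, for which the output depends on $z'_2$. \qed
\end{exam}

\end{document}
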